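\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,bm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\NN}[4]{\mathcal{NN}_{#1}\{#2,\,#3;\ #4\to\R\}}

\title{No Period Needed: Super-Expressive Activation Functions\\ from Irregular Zigzags}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An activation function is super-expressive if networks of a fixed size approximate every continuous function on a cube to any accuracy. Wang et al.\ proved this property, with width $\mathcal O(d^2)$ and depth $\mathcal O(1)$, for activations that have a non-polynomial analytic piece and reproduce the periodic triangle wave. We reach the same conclusion without periodicity and without analyticity. A smooth non-polynomial piece suffices, together with any family of arbitrarily fine zigzags, however irregular their teeth. The result is sharp in two respects. First, if the triangle wave in the elementary universal activation function (EUAF) is replaced by the distance to an arbitrary locally finite set $D$, the activation is super-expressive if and only if $D$ is not porous. Second, no finite order of differentiability can replace smoothness. The main step is a substitute for Kronecker's theorem that applies to sparse and aperiodic targets.
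\end{abstract}

\section{INTRODUCTION}

What a neural network of a given size can represent depends heavily on its activation function. With the usual choices, higher accuracy requires more neurons. With a \emph{super-expressive} activation, one architecture serves all continuous targets and all accuracies, and only the parameters change \citep{MP,Yar}. A basic example is the \texttt{EUAF} of \citet{ZSY}:
\[
\mathrm{EUAF}(t)=\begin{cases}\tau(t)&\text{for } t\ge0,\\ t/(1-t)&\text{for } t<0,\end{cases}
\qquad\text{where }\tau(t)=\dist(t,2\Z).
\]
\citet{Wang} extracted a general principle from this example. Their class $\mathscr A$ consists of the activations that are real analytic and non-polynomial on some interval, and for which some network equals the triangle wave $\tau$ on $[0,\infty)$. For such activations, their main theorem gives density in $C([a,b]^d)$ at width $\mathcal O(d^2)$ and depth $\mathcal O(1)$.

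This theorem leaves two questions open. 1) Is periodicity needed? The proof stores the values of the target in an irrational winding on a torus, and this mechanism is lost as soon as the teeth of the wave are moved. 2) Where does super-expressiveness end? The hypotheses are only sufficient, and the negative result of \citet{Yar} does not cover activations with infinitely many teeth.

For the first question, we show that the triangle wave can be replaced by arbitrary \emph{zigzags}: piecewise linear functions of small amplitude whose slopes stay between $1$ and a constant in modulus. Their teeth may have unrelated positions and wildly different sizes. For the second question, take any set $D\subset[0,\infty)$ that contains $0$ and has finitely many points in each bounded interval, and put
\begin{equation}\label{eq:rhoD}
\varrho_D(t)=\begin{cases}\dist(t,D)&\text{for } t\ge0,\\ t/(1-t)&\text{for } t<0.\end{cases}
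\end{equation}
The nonnegative even integers give \texttt{EUAF}. We determine exactly which sets give a super-expressive activation. For example, the primes and the numbers $e^{\sqrt n}$ do (with $0$ adjoined), whereas the powers of two and the integers with no ternary digit $1$ do not. The contributions of this paper are the following.
\begin{itemize}
\item We weaken both hypotheses of \citet{Wang} and keep their conclusion, with explicit constants. For activations with a smooth non-polynomial piece, the zigzag condition is necessary and sufficient (Theorem~\ref{thm:main}).
\item We prove that $\varrho_D$ is super-expressive if and only if $D$ is not porous. The same criterion governs irregular floor functions, for which $d+3$ neurons suffice (Theorem~\ref{thm:porous}).
\item We show that a non-polynomial piece of class $C^r$ is insufficient for every finite $r$, even alongside an exact triangle wave (Theorem~\ref{thm:Cr}).
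\end{itemize}

\section{RELATED WORK}

We first discuss fixed-size approximation, and then the methods from other fields on which our proofs draw.

\subsection{Activation Functions for Fixed-Size Approximation}

To our knowledge, earlier super-expressive activations are of two kinds. Those of the first kind list a dense family of functions, or of tables, in their graphs \citep{MP,GI}. With a discontinuous activation of this kind, \citet{CWW} attain the minimum of $d+1$ hidden neurons for $d\ge2$.

Those of the second kind contain an exactly periodic ingredient. \citet{Yar} treated the pair $\{\sin,\arcsin\}$, and the floor function paired with a non-polynomial analytic function. \citet{ZSY} obtained width $36d(2d+1)$ and depth $11$ for \texttt{EUAF}, and \citet{MMY} reduced the number of distinct parameters to $\mathcal O(d)$. More recent work covers Sobolev norms \citep{LYZ}, parameter magnitudes \citep{FLWW,LSYZ}, and a floor--exponential network with $d+3$ neurons \citep{CWW}. Our hypotheses require neither a list nor a period. From \citet{Yar} and \citet{ZSY} we retain the plan of encoding a cell by one number and then fitting finitely many values. The use of shifted partitions goes back to \citet{Kol}.

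The theorem of \citet{Wang} is stated for the closure $\overline{\mathscr A}$ of $\mathscr A$ under locally uniform convergence, and in that form it needs a correction. Moving the two halves of \texttt{EUAF} apart and inserting zero on $[-A,A]$ gives a member of $\mathscr A$ for every $A$. Hence $\overline{\mathscr A}$ contains the zero function, whose networks are not dense. We therefore compare our result with their theorem for $\mathscr A$. Their examples from $\overline{\mathscr A}$ are covered below.

\subsection{Patterns in Sparse Sets}

Our substitute for Kronecker's theorem rests on a multilinear smoothing estimate (Lemma~\ref{lem:smooth}). We prove it with the uniformity norms of \citet{Gow} and the degree-lowering method of \citet{Pel} and \citet{PP}, including their interchange of dual functions and differences. Ergodic and Euclidean forms of that method appear in \citet{Fra} and \citet{KMPW}. We claim no novelty for the method, and give a full proof of the version we need. The strategy of combining a smoothing estimate with a well-chosen scale follows \citet{Bou} and \citet{KOS}.

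A subset of $\R$ is porous exactly when its Assouad dimension is less than one \citep{Luu}. Our criterion thus resembles the theorem of \citet{HM}, which relates Assouad dimension to the definability of the integers. Networks have no quantifiers at their disposal, and we do not use that theorem. The counting behind Theorem~\ref{thm:Cr} follows the treatment of generalised polynomials by \citet{AK}.

\section{A Family of Super-Expressive Activation Functions without Periodicity}

Let $\NN{\varrho}{W}{L}{\R^d}$ be the set of functions $\mathcal L_\ell\circ\varrho\circ\cdots\circ\varrho\circ\mathcal L_0$ with affine maps $\mathcal L_i$, with $\ell\le L$ hidden layers, and with at most $W$ neurons in each of them. There are no skip connections. We call this set dense in $C([a,b]^d)$ if every continuous function is a uniform limit of its members. The activation $\varrho$ is super-expressive if, for each $d$, this holds for some $W$ and $L$.

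An \emph{$(\eps,C)$-zigzag} is a continuous function $\lambda:[0,1]\to[-\eps,\eps]$ with finitely many affine pieces, all of whose slopes have modulus in $[1,C]$. Let $\mathscr B$ be the set of functions $\varrho:\R\to\R$ with the following two properties.
\begin{itemize}
\item[(S)] On some open interval $I$, the function $\varrho$ is $C^\infty$ and is not a polynomial.
\item[(Z)] There are positive integers $W,L$ and a constant $C\ge1$ such that, for every $\eps>0$, some $(\eps,C)$-zigzag is a uniform limit on $[0,1]$ of members of $\NN{\varrho}{W}{L}{\R}$.
\end{itemize}

\begin{theorem}\label{thm:main}
Let $\varrho\in\mathscr B$, with $W$ and $L$ as in \textup{(Z)}. For every $d\ge1$, the set
\[
\NN{\varrho}{6Wd(d+1)}{4L}{\R^d}
\]
is dense in $C([a,b]^d)$. Consequently, an activation satisfying \textup{(S)} is super-expressive if and only if it satisfies \textup{(Z)}.
\end{theorem}

The necessity of (Z) is immediate, since zigzags are continuous. We give three groups of examples before proving density. Note that (S) provides a point $\beta\in I$ with $\varrho'(\beta)\ne0$, so one neuron approximates the identity:
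\begin{equation}\label{eq:id}
\frac{\varrho(\beta+\eta t)-\varrho(\beta)}{\eta\,\varrho'(\beta)}\longrightarrow t\quad\text{as }\eta\to0,\text{ uniformly on bounded sets.}
\end{equation}

First, $\mathscr A\subset\mathscr B$, because $\tau(Kt)/K$ is a $(1/K,1)$-zigzag. The inclusion is strict, as one sees by joining $\tau$ to a smooth nowhere analytic function.

Second, the S-shaped and \texttt{ReLU}-like examples of \citet{Wang} are given for $t>0$ by $\varrho_1(t)=\frac t{1+t}+\frac{\tau(t)}{t^2+10}$ and $\varrho_2(t)=t+\frac{\tau(t)}{t+1}$. As $X\to\infty$ through even integers,
\[
X^2\Big(\varrho_1(X+t)-\frac X{1+X}\Big)-t\to\tau(t),\qquad (X+1)\big(\varrho_2(X+t)-X-t\big)\to\tau(t)
\]
locally uniformly. By \eqref{eq:id}, both belong to $\mathscr B$ with $W=2$ and $L=1$.

Third, let $\varrho$ satisfy (S), and suppose that on a half-line it is bounded, continuous and piecewise linear, with locally finitely many kinks and with slopes bounded away from $0$ and $\infty$ in modulus. Rescaling longer and longer intervals gives (Z) with $W=L=1$, wherever the kinks lie.

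We turn to the proof of Theorem~\ref{thm:main}. Write $|E|$ for Lebesgue measure. A dyadic interval of \emph{level} $k$ is an interval $[j2^{-k},(j+1)2^{-k})\subset[0,1)$. Given a compact interval $B$, a \emph{smooth neuron on $B$} is a function
\[
\theta(a)=\alpha_0+\alpha_1\varrho(\beta+wa)\qquad\text{with }\beta+wB\subset I.
\]
The argument has three steps.
\begin{itemize}
\item In the first step, one neuron sends finitely many given points into prescribed sparse sets.

\begin{theorem}\label{thm:hit}
Let $\varrho$ satisfy \textup{(S)}, and let $a_1,\dots,a_N$, $N\ge2$, be distinct points of a compact interval $B$. There is $k_0$ such that the following holds for all $k\ge k_0$. Let $U$ be a union of dyadic intervals of level $k$ with $|U|\ge k^{-4}$. Let $E_1,\dots,E_N$ be Borel sets such that $|E_n\cap Q|\ge k^{-4}|Q|$ for all $n$ and each of these intervals $Q$. Then some smooth neuron $\theta$ on $B$ satisfies
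\[
\theta(a_n)\in E_n\quad\text{for all }n,\qquad \theta(B)\subset(2^{-k},1-2^{-k}).
\]
\end{theorem}

\item In the second step, we find such sets in every fine zigzag and use them to fit arbitrary values.

\begin{theorem}\label{thm:fit}
Let $\varrho$, $B$ and $a_1,\dots,a_N$ be as above, and let $y_1,\dots,y_N\in[0,1]$, $\delta\in(0,1)$ and $C\ge1$. If $\eps$ is small enough, then for every $(\eps,C)$-zigzag $\lambda$ there are $h>0$, $M\in\R$ and a smooth neuron $\theta$ with $\theta(B)\subset(h,1-h)$ such that
\[
u=M\big(2\lambda(\theta)-\lambda(\theta-h)-\lambda(\theta+h)\big)-1
\]
satisfies $|u(a_n)-y_n|\le\delta$ for all $n$.
\end{theorem}

\item In the third step, another zigzag provides $d+1$ irregular partitions of the cube. We apply Theorem~\ref{thm:fit} to each partition and glue the results.
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:hit}}

All constants in this subsection depend only on $\varrho$, $B$ and $a_1,\dots,a_N$. Put $e(t)=e^{2\pi it}$. We will choose the neuron at random, using the following distribution.

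\begin{lemma}\label{lem:curve}
There are $\beta\in I$ and $w_0,\gamma,A_0>0$ with the following properties. Put $c(a,w)=\varrho(\beta+wa)-\varrho(\beta)$ and $c_n(w)=c(a_n,w)$. For $w\in[w_0,2w_0]$,
\[
\beta+wB\subset I,\qquad \sup_{a\in B}|c(a,w)|\le\tfrac1{10},\qquad |c_n(w)-c_{n'}(w)|\ge\gamma\quad(n\ne n').
\]
Moreover, if $(v,w)$ is uniform on $[0,1]\times[w_0,2w_0]$ and $z_n=v\,c_n(w)$, then
\begin{equation}\label{eq:decay}
|\E_z\, e(\xi\cdot z)|\le A_0|\xi|^{-1/(2N)}\qquad\text{for all }\xi\in\Z^N\setminus\{0\}\text{ with }\textstyle\sum_n\xi_n=0.
\end{equation}
\end{lemma}

\begin{proof}
On some subinterval of $I$, the derivative $\varrho^{(N)}$ has no zeros. By Rolle's theorem the lower derivatives have finitely many zeros there. Choose $\beta$ at which none of $\varrho',\dots,\varrho^{(N-1)}$ vanishes. Since $\varrho'(\beta)\neq0$, the first three properties hold for every small $w_0$, with some $\gamma=\gamma(w_0)>0$.

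For a unit vector $\zeta\in\R^N$ with $\sum_n\zeta_n=0$, put $G_\zeta=\sum_n\zeta_nc_n$. Then
\[
G_\zeta^{(i)}(0)=\varrho^{(i)}(\beta)\sum_n\zeta_na_n^i\qquad(1\le i<N).
\]
These numbers do not all vanish, because the Vandermonde matrix is invertible. By compactness, we can choose $\gamma_0>0$ and a small $w_0$ so that for each $\zeta$ there is $1\le i<N$ with $|G_\zeta^{(i)}|\ge\gamma_0$ on $[0,2w_0]$.

The standard sublevel estimate says that if $|G^{(i)}|\ge\gamma_0$ on an interval, then the part of that interval where $|G|\le t$ has measure at most $C_i(t/\gamma_0)^{1/i}$ \citep[see][]{CCW}. Apply it with $\zeta=\xi/|\xi|$ and $t=|\xi|^{-1/2}$. Outside a set of $w$ of probability $\mathcal O(|\xi|^{-1/(2N)})$, we get $|\sum_n\xi_nc_n(w)|\ge|\xi|^{1/2}$. For such $w$, the average of $e(\xi\cdot z)$ over $v$ has modulus at most $|\xi|^{-1/2}$. This proves \eqref{eq:decay}.
\end{proof}

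Let $\T=\R/\Z$ carry the uniform probability measure. In the rest of this subsection, $g$ and $g_n$ denote complex Borel functions on $\T$ of modulus at most $1$. Define
\[
\Lambda(g_1,\dots,g_N)=\E_{x\in\T}\E_z\prod_{n=1}^Ng_n(x+z_n).
\]
Put $\Delta_tg(x)=g(x+t)\overline{g(x)}$, and $\Delta_h=\Delta_{h_1}\cdots\Delta_{h_r}$ for $h\in\T^r$. The Gowers norms are given by $\|g\|_{U^r}^{2^r}=\E_{h\in\T^r}\E_x\Delta_hg(x)$. The definition and Parseval's identity give
\begin{equation}\label{eq:gowers}
\|g\|_{U^{r+s}}^{2^{r+s}}=\E_{h\in\T^r}\|\Delta_hg\|_{U^s}^{2^s},\qquad
\|g\|_{U^1}=|\E_x g(x)|,\qquad
\|g\|_{U^2}^4\le\max_{\xi\in\Z}|\widehat g(\xi)|^2.
\end{equation}
We also use the box inequality, which follows from $r$ applications of Cauchy--Schwarz. On a product of $r$ probability spaces, if $G$ is bounded, $|b_i|\le1$, and $b_i$ does not depend on $h_i$, then
\begin{equation}\label{eq:box}
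\Big|\E_h\,G(h)\prod_{i=1}^rb_i(h)\Big|^{2^r}\le\E_{h^0,h^1}\prod_{\omega\in\{0,1\}^r}\mathcal C^{r-|\omega|}G(h^\omega).
\end{equation}
Here $h^\omega=(h_1^{\omega_1},\dots,h_r^{\omega_r})$, $|\omega|=\sum_i\omega_i$, and $\mathcal C$ is complex conjugation.

In the next two lemmas, $0<\delta\le\frac12$. We call a quantity \emph{large} if it is at least $\delta^A$, and an integer \emph{small} if its modulus is at most $\delta^{-A}$. The constant $A$ may increase from one use to the next, but it never depends on $\delta$ or on the functions $g_n$.

\begin{lemma}\label{lem:control}
If $|\Lambda(g_1,\dots,g_N)|\ge\delta$, then $\|g_m\|_{U^N}$ is large for every $m$.
\end{lemma}

\begin{proof}
Fix $w$ with $|\E_{x,v}\prod_ng_n(x+vc_n)|\ge\delta$, where $c_n=c_n(w)$. Let $t=(t_i)_{i\ne m}$ be uniform on $[0,\ell]^{N-1}$, where $\ell=\delta/(4N)$. Replacing $v$ by $v+\sum_it_i$ and $x$ by $x-\sum_ic_it_i$ changes the average by at most $\delta/2$. Hence
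\[
\frac\delta2\le\E_{x,v}\Big|\E_t\prod_ng_n\Big(x+vc_n+\sum_{i\ne m}(c_n-c_i)t_i\Big)\Big|.
\]
For $n\ne m$, the $n$th factor does not depend on $t_n$. H\"older's inequality and \eqref{eq:box} give
\[
(\delta/2)^{2^{N-1}}\le\E_{t^0,t^1}\E_x\Delta_hg_m(x),\qquad h_i=(c_m-c_i)(t_i^1-t_i^0).
\]
The variables $h_i$ are independent, lie in $(-\frac12,\frac12)$, and have densities at most $1/(\gamma\ell)$. By Cauchy--Schwarz and \eqref{eq:gowers}, the right side is therefore at most
\[
(\gamma\ell)^{1-N}\,\E_{h\in\T^{N-1}}|\E_x\Delta_hg_m(x)|\le(\gamma\ell)^{1-N}\|g_m\|_{U^N}^{2^{N-1}}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:smooth}
If $|\Lambda(g_1,\dots,g_N)|\ge\delta$, then for every $n$ there is a small integer $\xi$ for which $|\widehat g_n(\xi)|$ is large.
\end{lemma}

\begin{proof}
Write $e_\xi(x)=e(\xi x)$. We prove the following statement, for all $\delta$, by induction on $m=1,\dots,N$.
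\begin{quote}
$\mathsf P(m)$: If $|\Lambda(g_1,\dots,g_N)|\ge\delta$ and $g_n=e_{\xi_n}$ for all $n>m$, then there are integers $\xi_2,\dots,\xi_m$ for which $|\Lambda(g_1,e_{\xi_2},\dots,e_{\xi_N})|$ is large.
\end{quote}
With $\xi_1=-\sum_{n\ge2}\xi_n$, we have
\[
\Lambda(g_1,e_{\xi_2},\dots,e_{\xi_N})=\widehat g_1(\xi_1)\,\E_z\,e\Big(\sum_n\xi_nz_n\Big).
\]
By \eqref{eq:decay}, the conclusion of $\mathsf P(m)$ thus implies that
\begin{equation}\label{eq:small}
|\widehat g_1(\xi_1)|\text{ is large and }\xi_1,\dots,\xi_N\text{ are small.}
\end{equation}
So $\mathsf P(N)$ proves the lemma for $n=1$, and relabelling gives the other cases. The statement $\mathsf P(1)$ is trivial.

Let $m\ge2$, assume $\mathsf P(m-1)$, and take functions as in $\mathsf P(m)$. Define
\[
F_z(x)=\prod_{n\ne m}g_n(x+z_n-z_m),\qquad F=\E_zF_z.
\]
If $g_m$ is replaced by a function $g$, the value of $\Lambda$ becomes $\E_x\,g(x)F(x)$. Thus $\|F\|_2\ge\delta$, and the choice $g=\overline F$ gives a value of at least $\delta^2$. By Lemma~\ref{lem:control}, $\|F\|_{U^N}$ is large. We claim that, for $1\le r\le N-2$,
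\begin{equation}\label{eq:lower}
\|F\|_{U^{r+2}}\text{ is large}\quad\Longrightarrow\quad\|F\|_{U^{r+1}}\text{ is large}.
\end{equation}
Given the claim, $\|F\|_{U^2}$ is large, so $F$ has a large Fourier coefficient. We can then replace $g_m$ by a character while keeping $|\Lambda|$ large, and $\mathsf P(m-1)$ yields $\mathsf P(m)$.

It remains to prove \eqref{eq:lower}. By \eqref{eq:gowers}, there are a Borel set $H\subset\T^r$ of large measure and a Borel map $\varphi:\T^r\to\Z$ such that
\begin{equation}\label{eq:H}
|\E_x\,\Delta_hF(x)\,e(\varphi(h)x)|\text{ is large for every }h\in H.
\end{equation}
Choose $\chi$, unimodular on $H$ and zero elsewhere, that rotates these averages to positive numbers. In the product $\Delta_hF(x)$, every factor other than $F(x+\sum_ih_i)$ omits some $h_i$. Expanding this one factor, we see that
\[
\E_{x,z}\E_h\,\chi(h)\,e(\varphi(h)x)\,F_z\Big(x+\sum_ih_i\Big)\prod_{i=1}^rb_i(x,h)
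\]
is large, where $|b_i|\le1$ and $b_i$ does not depend on $h_i$. Apply H\"older's inequality and \eqref{eq:box}, and then translate $x$. It follows that
\[
\E_{h^0,h^1}\mathbf 1_H(h^1)\,\big|\E_{x,z}\,e(\Phi x)\,\Delta_{h^1-h^0}F_z(x)\big|\text{ is large},\qquad
\Phi=\sum_\omega(-1)^{r-|\omega|}\varphi(h^\omega).
\]
The inner average is the value of $\Lambda$ with $e_\Phi$ in position $m$ and $\Delta_{h^1-h^0}g_n$ in each other position $n$. For $n>m$, the latter function is a unimodular constant. Hence $\mathsf P(m-1)$ applies whenever the inner average has large modulus. By \eqref{eq:small}, there is a set of pairs $(h^0,h^1)$ of large measure on which $h^1\in H$ and $\Phi$ is small.

By the pigeonhole principle and Fubini's theorem, we can fix the value of $\Phi$ and the point $h^0$ while retaining a set $H'\subset H$ of points $h^1$ of large measure. Solving for $\varphi(h^1)$ shows that on $H'$ the map $\varphi$ agrees with a sum $\widetilde\varphi=\varphi_1+\dots+\varphi_r$, where $\varphi_i:\T^r\to\Z$ does not depend on the $i$th variable. By \eqref{eq:H}, the quantity
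\[
\E_h\big|\E_x\,\Delta_hF(x)\,e(\widetilde\varphi(h)x)\big|^2=\E_{x,t\in\T}\E_h\,\Delta_h\Delta_tF(x)\prod_{i=1}^re(\varphi_i(h)t)
\]
is large. For fixed $x$ and $t$, apply \eqref{eq:box} with $G(h)=\Delta_tF(x+\sum_ih_i)$. It bounds the average over $h$ by $\|\Delta_tF\|_{U^r}$. Finally, $\E_t\|\Delta_tF\|_{U^r}\le\|F\|_{U^{r+1}}^2$ by H\"older's inequality and \eqref{eq:gowers}. This proves \eqref{eq:lower}.
\end{proof}

We can now prove Theorem~\ref{thm:hit}. After shrinking the sets $E_n$, we may assume that $E_n\subset U$ and that $|E_n\cap Q|=k^{-4}|Q|$ for each interval $Q\subset U$ of level $k$.

We first find a window in which $U$ is evenly spread. Put $q=\lfloor\sqrt k\rfloor$, and call the $2^q$ equal subintervals of a dyadic interval its children. Start from $[0,1)$, and pass to a child whenever this multiplies the density of $U$ by more than $1+\frac1{10N}$. The density starts at $k^{-4}$ or more, so the process stops after $\mathcal O(\log k)$ steps, at an interval $J$ in which $U$ has density $\mu\ge k^{-4}$. For $k$ large enough, the level of $J$ is at most $k-q$. If a fraction $p$ of the children of $J$ have density below $\mu/2$, then
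\[
1\le\frac p2+(1-p)\Big(1+\frac1{10N}\Big),\qquad\text{and so}\qquad p\le\frac1{5N}.
\]

Let $\mathcal L$ be the increasing affine map from $[0,1)$ onto $J$. Identify $[0,1)$ with $\T$, and put
\[
g_n(x)=\mathbf 1_{[1/4,3/4)}(x)\,\mathbf 1_{E_n}(\mathcal L(x)).
\]
Averaging $g_n$ over the dyadic intervals of level $q$ gives a function $g$ that does not depend on $n$. On $[\frac14,\frac34)$, we have $g\ge k^{-8}/2$ outside a set of measure at most $1/(5N)$. Since $|z_n|\le\frac1{10}$, a union bound over $n$ for $x\in(0.35,0.65)$ gives
\[
\Lambda(g,\dots,g)\ge\tfrac1{10}(k^{-8}/2)^N.
\]

Suppose that $\Lambda(g_1,\dots,g_N)=0$. Replace the $g_n$ by $g$ one at a time. One of the $N$ resulting differences has modulus at least $\delta=(k^{-8}/2)^N/(10N)$, and it is a value of $\Lambda$ with some $g_n-g$ in position $n$. This function has mean zero on every interval of level $q$, so its Fourier coefficient at $\xi$ has modulus at most $2\pi|\xi|2^{-q}$. Lemma~\ref{lem:smooth} gives
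\[
\delta^A\le2\pi\delta^{-A}2^{-\lfloor\sqrt k\rfloor}.
\]
This fails for all sufficiently large $k$, because $1/\delta$ is polynomial in $k$.

Hence there are $x\in[0,1)$, $v$ and $w$ with $g_n(x+vc_n(w))=1$ for all $n$. The real numbers $x+vc_n(w)$ lie in $[-0.1,1.1]$, so they belong to $[\frac14,\frac34)$ without reduction modulo $1$. In particular, $x\in[0.15,0.85]$. The smooth neuron
\[
\theta(a)=\mathcal L\big(x+v\,c(a,w)\big)
\]
sends each $a_n$ into $E_n$. Its values on $B$ lie in $J$, at distance at least $|J|/20\ge2^{q-k}/20>2^{-k}$ from the endpoints when $k$ is large enough. This proves Theorem~\ref{thm:hit}.\qed

\subsection{Proof of Theorem~\ref{thm:fit} based on Theorem~\ref{thm:hit}}

The teeth of $\lambda$ may be spread over many scales, and we use the Haar expansion of $\lambda'$ to select one. Extend $\lambda$ continuously by constants outside $[0,1]$. For $l\ge0$, put
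\[
\psi_l(t)=\frac{2\lambda(t)-\lambda(t-h)-\lambda(t+h)}{2h},\qquad h=2^{-l-1}.
\]
This function is $(2C/h)$-Lipschitz, and $|\psi_l|\le\min\{C,2^{l+2}\eps\}$. We have $2h\psi_l(t)=G(t-h)-G(t)$, where $G(t)=\lambda(t+h)-\lambda(t)$ satisfies $|G|\le Ch$. Therefore
\begin{equation}\label{eq:mean}
\Big|\int_Q\psi_l\Big|\le Ch\qquad\text{for every bounded interval }Q.
\end{equation}

Let $\mathcal E_l$ be the mean of $\psi_l^2$ over the midpoints of the dyadic intervals of level $l$. The Haar coefficient of $\lambda'$ on such an interval is $2^{-l/2}$ times the value of $\psi_l$ at its midpoint. Parseval's identity gives
\[
\sum_{l\ge0}\mathcal E_l=\|\lambda'\|_{L^2[0,1]}^2-\big(\lambda(1)-\lambda(0)\big)^2\ge1-4\eps^2.
\]
Fix an integer $l_0>\max\{3,2C\}$, to be chosen below independently of $\lambda$. For $\eps$ small enough, $4\eps^2+\sum_{l<l_0}\mathcal E_l<\frac12$. Since $\sum_{l\ge4}l^{-2}<\frac13$, some $l\ge l_0$ has $\mathcal E_l\ge l^{-2}$. Then $|\psi_l|\ge1/(2l)$ at a fraction at least $3/(4C^2l^2)$ of the midpoints. For a suitable choice of sign, the function
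\[
\psi=\pm4l\,\psi_l-1
\]
is therefore at least $1$ at a fraction at least $1/(3C^2l^2)$ of the midpoints.

Put $k=l-\lceil2\log_2l\rceil$, and let $U$ be the union of the dyadic intervals $Q$ of level $k$ that contain such a midpoint. Then
\[
|U|\ge\frac1{3C^2l^2},\qquad \frac1{4l^2}\le\frac h{|Q|}\le\frac1{2l^2}.
\]
By \eqref{eq:mean}, the mean of $\psi$ over each such $Q$ is at most $2C/l-1<0$. So $\psi$ takes every value in $[0,1]$ on $Q$. As $\psi$ is $(8Cl/h)$-Lipschitz, the sets $E_n=\{t:|\psi(t)-y_n|\le\delta\}$ satisfy
\[
|E_n\cap Q|\ge\frac{\delta h}{8Cl}\ge\frac{\delta}{32Cl^3}\,|Q|.
\]
Choose $l_0$ so that, for every $l\ge l_0$, we have $k\ge k_0$ and both $1/(3C^2l^2)$ and $\delta/(32Cl^3)$ are at least $k^{-4}$. Theorem~\ref{thm:hit} gives a smooth neuron with $\theta(a_n)\in E_n$ and $\theta(B)\subset(2^{-k},1-2^{-k})\subset(h,1-h)$. The function $u=\psi\circ\theta$ is as required.\qed

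\subsection{Proof of Theorem~\ref{thm:main} based on Theorem~\ref{thm:fit}}

After affine changes of variables, we may assume that the target $f$ maps $\Omega=[\frac14,\frac12]^d$ into $[0,1]$. We build an auxiliary network on $\Omega$ from two kinds of \emph{units}. A unit either applies one of the zigzags supplied by (Z) to an argument in a compact subset of $(0,1)$, or applies $\varrho$ to an argument in a compact subset of $I$. Different units may use different zigzags.

It suffices to approximate $f$ with four hidden layers of at most $6d(d+1)$ units. This is the usual replacement argument \citep[cf.][Proposition~10]{ZLZ}. By (Z) and \eqref{eq:id}, each unit is a uniform limit, on a neighbourhood of its range of arguments, of $\varrho$-networks of width at most $W$ with exactly $L$ hidden layers. The units are uniformly continuous there. By induction over the layers, substituting these networks gives members of $\NN{\varrho}{6Wd(d+1)}{4L}{\R^d}$ that converge uniformly to the auxiliary network.

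A zigzag with $\eps<\frac12$ has a kink $t_0$. If the slope jumps by $\sigma\ne0$ at $t_0$, then
\[
\lambda(t_0+\eta t)+\lambda(t_0-\eta t)-2\lambda(t_0)=\sigma\eta|t|\qquad\text{for bounded }t\text{ and small }\eta>0.
\]
So, on bounded sets and within one layer, two units compute $|t|$. One unit computes $t$, using an affine piece, and three units compute $\max\{t,0\}$.

\medskip\noindent\textbf{Partitions.}
Fix $\delta\in(0,1)$. Choose $\eps<\frac12$ so that $|f(\bm x)-f(\bm x')|\le\delta$ whenever $\|\bm x-\bm x'\|_\infty\le2\eps$. Let $\lambda$ be an $(\eps,C)$-zigzag from (Z), and let $T$ be its set of kinks. Put $m=d+1$, and choose $\eta>0$ so that $(5m+2)\eta<\frac14$ and distinct kinks are more than $5m\eta$ apart. Define
\begin{gather*}
s(t)=\frac{\lambda(t+\eta)-\lambda(t)}\eta,\qquad r(t)=\lambda(t)-\frac{\lambda(t+\eta t)-\lambda(t)}\eta,\\
\Theta(t)=M_0\big(\lambda(t+2\eta)+\lambda(t-2\eta)-2\lambda(t)\big).
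\end{gather*}
We have $\Theta(t)=0$ if $\dist(t,T)\ge2\eta$. Within $2\eta$ of a kink $t_0$ with jump $\sigma$, we have $\Theta(t)=M_0\sigma(2\eta-|t-t_0|)$. Choose $M_0$ so that $|\Theta(t)|\ge1$ whenever $\dist(t,T)\le\eta$.

If $\dist(t,T)>\eta$, then $s(t)$ and $r(t)$ are the slope and the intercept of the piece containing $t$. For such $t$, the pair $(s(t),r(t))$ takes finitely many values. It also locates $t$, because
\begin{equation}\label{eq:locate}
\Big|t+\frac{r(t)}{s(t)}\Big|=\frac{|\lambda(t)|}{|s(t)|}\le\eps.
\end{equation}

For $\bm x\in\Omega$ and $1\le j\le m$, put $t_{ij}=x_i+5j\eta$ and
\[
p_j(\bm x)=\max\Big\{0,\ 1-\sum_{i=1}^d|\Theta(t_{ij})|\Big\}.
\]
For each $i$, at most one $j$ has $\dist(t_{ij},T)<2\eta$, since two such indices would give two kinks at a distance between $\eta$ and $5m\eta$. As $m>d$, at every $\bm x$ some $p_j$ equals $1$.

On the set $\{p_j>0\}$, every $t_{ij}$ is farther than $\eta$ from $T$. The vector $(s(t_{ij}),r(t_{ij}))_{i=1}^d$ thus takes finitely many values there. Choose a linear functional that is injective on these values, and let $c_j(\bm x)$ be its value on this vector, for all $\bm x\in\Omega$. By \eqref{eq:locate}, two points of $\{p_j>0\}$ with the same value of $c_j$ are within $2\eps$ of each other in every coordinate.

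\medskip\noindent\textbf{Fitting.}
Fix $j$, and let $a_1,\dots,a_N$ be the values of $c_j$ on $\{p_j>0\}$. Let $y_n$ be the value of $f$ at some point of this set where $c_j=a_n$. Add arbitrary pairs $(a_n,y_n)$ if $N<2$. Let $B$ be a compact interval containing $c_j(\Omega)$ and all $a_n$. Apply Theorem~\ref{thm:fit} with a sufficiently fine zigzag from (Z), and put $u_j=u\circ c_j$. Then
\begin{equation}\label{eq:uj}
|u_j-f|\le2\delta\qquad\text{on }\{p_j>0\}.
\end{equation}

\medskip\noindent\textbf{Gluing.}
Put $P_0=0$ and $P_j=p_1+\dots+p_j$, and define
\[
\phi=\sum_{j=1}^m\big(\min\{u_j,P_j\}-\min\{u_j,P_{j-1}\}\big)
=\frac{P_m}2+\frac12\sum_{j=1}^m\big(|u_j-P_{j-1}|-|u_j-P_j|\big).
\]
If each $u_j$ is replaced by $f$, the first sum telescopes to $f$, since $0\le f\le1\le P_m$. Its $j$th term is $1$-Lipschitz in $u_j$ and vanishes where $p_j=0$. Hence \eqref{eq:uj} gives $|\phi-f|\le2m\delta$ on $\Omega$.

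The function $\phi$ is computed by the following four layers.
\begin{center}
\begin{tabular}{clc}
\hline
Layer&Quantities obtained as affine combinations of its units&Units\\
\hline
1&$\Theta(t_{ij})$ and $c_j$&$5dm$\\
2&$|\Theta(t_{ij})|$ and the smooth neuron applied to each $c_j$&$2dm+m$\\
3&$p_j$ and $u_j$&$6m$\\
4&$P_m$, $|u_j-P_{j-1}|$ and $|u_j-P_j|$&$4m+1$\\
\hline
\end{tabular}
\end{center}
Each layer has at most $6dm=6d(d+1)$ units. Since $\delta$ was arbitrary, Theorem~\ref{thm:main} follows.\qed

\section{Sharpness Results}

We now examine how far the two hypotheses can be relaxed, starting with the position of the teeth.

\subsection{The Exact Condition on the Teeth}

A set $D\subset\R$ is \emph{porous} if there is $\kappa>0$ such that every bounded interval $J$ contains an open interval of length $\kappa|J|$ disjoint from $D$. Besides the activation $\varrho_D$ from \eqref{eq:rhoD}, we consider the irregular floor activation
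\[
\widetilde\varrho_D(t)=\begin{cases}\max\big(D\cap[0,t]\big)&\text{for } t\ge0,\\ t/(1-t)&\text{for } t<0.\end{cases}
\]

\begin{theorem}\label{thm:porous}
Let $D\subset[0,\infty)$ contain $0$ and have finitely many points in each bounded interval. Let $d\ge1$.
\begin{enumerate}
\item[\textup{(a)}] If $D$ is not porous, then $\NN{\varrho_D}{6d(d+1)}{4}{\R^d}$ is dense in $C([a,b]^d)$. So is the set of $\widetilde\varrho_D$-networks with three hidden layers of widths $d$, $1$ and $2$.
\item[\textup{(b)}] If $D$ is porous, then neither activation gives a dense set at any fixed width and depth.
\end{enumerate}
\end{theorem}

If $D$ contains an increasing unbounded sequence with $t_{n+1}/t_n\to1$, its gaps in $[X,2X]$ have length $o(X)$, so it is not porous. This covers the primes, the squares and the numbers $e^{\sqrt n}$. The nonnegative integers with no ternary digit $1$ form a porous set, since they avoid the open middle third of every triadic interval. That set has on the order of $X^{\log_32}$ points below $X$, while $\{e^{\sqrt n}\}$ has only $\mathcal O(\log^2X)$. So the number of teeth does not decide super-expressiveness.

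\begin{proof}[Proof of \textup{(a)}]
For each $\kappa<\frac14$ there is an interval $J$ in which every open subinterval of length $\kappa|J|$ meets $D$. Let $s$ and $s+R$ be the first and last points of $D$ in $J$. Then $R\ge|J|/2$. The finite set
\[
D'=[0,1]\cap(D-s)/R
\]
contains $0$ and $1$, and its gaps have length at most $2\kappa$. On $[0,1]$, the function $\varrho_D(s+Rt)/R=\dist(t,D')$ is a $(\kappa,1)$-zigzag. Theorem~\ref{thm:main} applies with $W=L=1$ and gives the first assertion.

For the second, assume that $f$ maps $[0,1]^d$ into $[\frac14,\frac34]$, and let $0<\delta<\frac14$. The neuron $q(t)=(\widetilde\varrho_D(s+Rt)-s)/R$ rounds $t\in[0,1]$ down to $D'$. Let $c(\bm x)$ be a linear combination of $q(x_1),\dots,q(x_d)$ that distinguishes the finitely many values of this vector. For small $\kappa$, the function $f$ varies by at most $\delta$ on each level set $\{c=a_n\}$. Let $y_n$ be one of its values there.

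Take a second window with a much smaller $\kappa$, and let $q^*$ be its rounding neuron. Its gaps have total length $1$. So for some $l$, the gaps with length in $[2^{-l},2^{1-l})$ have total length at least $l^{-2}$, and $l\to\infty$ as $\kappa\to0$. Put $k=l-\lceil3\log_2l\rceil$. Discard those of these gaps that contain a multiple of $2^{-k}$ in their interior; their total length is at most $2^{k+1-l}\le2l^{-3}$. Let $U$ be the union of the dyadic intervals $Q$ of level $k$ that contain a remaining gap, and put
\[
E_n=\big\{t\in[0,1]:|2^l(t-q^*(t))-y_n|\le\delta\big\}.
\]
Then $|U|\ge l^{-2}-2l^{-3}$ and $|E_n\cap Q|\ge2\delta2^{-l}\ge\delta l^{-3}|Q|$. For $l$ large enough, Theorem~\ref{thm:hit} gives a smooth neuron with $\theta(a_n)\in E_n$ for all $n$. Hence
\[
2^l\big(\theta(c(\bm x))-q^*(\theta(c(\bm x)))\big)
\]
is within $2\delta$ of $f$. The first layer computes $c$ and the second computes $\theta$. The third applies $q^*$ with one neuron, and passes on $\theta$ to any accuracy with another, by \eqref{eq:id}.
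\end{proof}

\begin{proof}[Proof of \textup{(b)}]
Let $\varrho$ be either activation, and let $T$ consist of $D$ and the midpoints of its bounded gaps. This set is porous, say with constant $\kappa$. On each interval disjoint from $T$, the function $\varrho$ is rational of degree at most one.

We claim that if $R$ is a rational function of degree at most $n$ with no poles on an interval $J$, then $\varrho\circ R$ has the same properties on a subinterval of length at least $\kappa_n|J|$, where $\kappa_n>0$ depends only on $n$ and $\kappa$. We may assume that $R$ is not constant. Then $R'$ has at most $4n$ complex zeros and poles, counted with multiplicity. Their real parts cut $J$ into at most $4n+1$ intervals. Let $J_1$ be the middle third of the longest one. On $J_1$, the distance to each zero or pole is positive and varies by a factor of at most $2$. So $R$ is monotone there, and $|R'|$ varies by a factor of at most $2^{4n}$. The interval $R(J_1)$ contains an interval of relative length $\kappa$ that avoids $T$. Its preimage in $J_1$ has length at least $\kappa2^{-4n}|J_1|$, which proves the claim.

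Apply the claim to the neurons of a network $\phi\in\NN{\varrho}{W}{L}{\R}$ one after another, shrinking the interval each time. We find a subinterval of $[0,1]$ of length at least $\ell$ on which $\phi$ is rational of degree at most $n$ and has no poles. Here $\ell>0$ and $n$ depend only on $W$, $L$ and $\kappa$. On this interval $\phi$ changes sign at most $n$ times. Hence $\|\phi-\cos(\pi K\,\cdot)\|_\infty\ge1$ once $K$ is large in terms of $\ell$ and $n$. Restriction to a coordinate line gives the result for every $d$.
\end{proof}

\subsection{Finite Smoothness Is Not Enough}

The next result shows that $C^\infty$ in condition (S) cannot be replaced by any $C^r$.

\begin{theorem}\label{thm:Cr}
For an integer $r\ge0$, let $\varrho(t)=\tau(t)$ for $t\ge0$ and $\varrho(t)=\max\{0,-t-1\}^{r+1}$ for $t<0$. Then $\varrho$ satisfies \textup{(Z)}, and it is $C^r$ and non-polynomial on $(-\infty,0)$, but it is not super-expressive.
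\end{theorem}

\begin{proof}
Only the last assertion needs proof. Fix an architecture with one input, and regard every signal as a vector in $\R^K$ by evaluating it at $1/K,2/K,\dots,1$. Operations on vectors are coordinatewise. Implied constants depend only on the architecture and $r$. We use the fact that $n$ affine functions of boundedly many variables have $(n+1)^{\mathcal O(1)}$ sign patterns.

We process the neurons in order and maintain a family of $K^{\mathcal O(1)}$ lists. Each list consists of $\mathcal O(1)$ integer vectors with entries of modulus $K^{\mathcal O(1)}$. For every choice of parameters, the real span of some list must contain the constants, the input, and the outputs of all neurons processed so far. Initially, the single list $(1,\dots,1)$, $(1,2,\dots,K)$ suffices.

Given such a list $(M_i)$, the next neuron receives $z=\sum_i\alpha_iM_i$. Let $\alpha_i'\in[0,2)$ be the residue of $\alpha_i$ modulo $2$, and put $z'=\sum_i\alpha_i'M_i$. Then $\tau(z)=\tau(z')$, and the entries of $z'$ have modulus $K^{\mathcal O(1)}$. The three vectors
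\[
\nu=\lfloor z'\rfloor,\qquad \chi_+=\mathbf 1_{z\ge0},\qquad \chi_-=\mathbf 1_{z<-1}
\]
are determined by the signs of $K^{\mathcal O(1)}$ affine functions of $(\alpha,\alpha')$. So they have $K^{\mathcal O(1)}$ possible values. Moreover,
\[
\varrho(z)=\chi_+\Big(\tfrac12+(-1)^\nu\big(z'-\nu-\tfrac12\big)\Big)+\chi_-(-z-1)^{r+1}.
\]
This lies in the span of the products of at most $r+3$ vectors chosen, with repetition, from $M_i$, $\nu$, $(-1)^\nu$ and $\chi_\pm$. Appending these products to the list, for each possible value of $(\nu,\chi_+,\chi_-)$, maintains the invariant.

At the end, the output lies in one of $K^{\mathcal O(1)}$ subspaces of bounded dimension, so it has $K^{\mathcal O(1)}$ sign patterns. Bounds on width and depth allow only finitely many architectures. Density would require all $2^K$ patterns, which is impossible for large $K$.
\end{proof}

\section{Conclusion and Discussion}

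Fixed-size universality does not depend on a periodic component. Once an activation has a smooth non-polynomial piece, any supply of fine zigzags gives density at width $\mathcal O(d^2)$ and depth $\mathcal O(1)$, and such a supply is necessary. For \texttt{EUAF} with arbitrarily placed teeth, porosity is the only obstruction.

The improvement concerns the class of activations. We have not lowered the order of the width, and we give no bounds on the parameters and no results on training. It would be interesting to know how the size of the parameters depends on the irregularity of the teeth. A second problem is to characterize the super-expressive activations that have no smooth non-polynomial piece, for which Theorem~\ref{thm:Cr} shows that zigzags alone are insufficient.

\end{document}
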